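# Regularization Without Hyper-parameter Estimation: Never Worse than Maximum Likelihood and Close to Empirical Bayes for Every Kernel, Input and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based regularized estimators tuned by empirical Bayes (EB) can have a much smaller mean squared error (MSE) than the maximum likelihood (ML) estimator, but also an arbitrarily larger one. Recently proposed estimators avoid the tuning and reproduce the excess MSE of the EB-based estimator, so their guarantees are asymptotic and they inherit its large-sample failures. This paper gives a closed-form estimator with finite-sample guarantees for arbitrary kernels and inputs. Its MSE never exceeds that of the ML estimator. Up to an explicit remainder, it also performs as well as the best regularized estimator, the EB-based estimator and every hierarchical Bayes estimator of a given kernel family. The remainder is a logarithmic factor times the largest eigenvalue of a matrix whose trace is the Bayes gain of regularization. It is therefore of order $N^{-2}$ in the sample size $N$, whereas existing aggregation bounds are of order $N^{-1}$. A lower bound shows that its dependence on this eigenvalue and on the number of kernels is optimal.

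## I. Introduction

Kernel-based regularization is a standard tool for estimating impulse responses [1]. Its hyper-parameters are usually found by the empirical Bayes (EB) method, which requires non-convex optimization and makes the mean squared error (MSE) hard to analyze. Ju, Wahlberg and Hjalmarsson [2] introduced the excess MSE (XMSE), the limit of $N^2$ times the MSE difference to the maximum likelihood (ML) estimator. They showed that the EB-based estimator can be worse than the ML estimator when the kernel is poorly aligned with the system.

In [3], the same authors constructed Bayes and closed-form estimators that need no hyper-parameter estimation and have the XMSE of the EB-based estimator. They treated ridge regression with an identity Gram limit, and proposed matching or exceeding EB for other kernels as the next goal. XMSE matching has since been extended to general weighting families and Gram limits [4]. A matching estimator, however, has a positive XMSE whenever the EB-based estimator does. Chen and Zheng [5] therefore mix the ML and EB-based estimators. Their ideal mixing weight depends on the true parameter, and they leave open the MSE with the estimated weight.

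Two lines of work in statistics give finite-sample results. Minimax shrinkage estimators are never worse than ML, and can be adapted to one given prior covariance [6], [7] or to several shrinkage targets [8]. These results do not give an oracle inequality over a general kernel family. Aggregation does give oracle inequalities over $M$ linear estimators: by exponential weights for projections [9] and commuting smoothers [10], and by $Q$-aggregation in general [11]. Their remainder is a constant times $\log M$ times the noise variance of the ML estimator, and $\log M$ can be removed for ordered smoothers [12]. Such a remainder is of order $N^{-1}$. It does not imply domination of ML, and for large $N$ it exceeds the entire benefit of regularization, which is of order $N^{-2}$.

We obtain both kinds of guarantee with one estimator, at the scale of the XMSE. The contributions are as follows.

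1. For any finite set of kernels, we construct a closed-form estimator that is never worse than ML. It satisfies an oracle inequality with leading constant one, whose remainder is proportional to the shrinkage applied by the competing estimator. No commutativity is needed.
2. For continuous kernel families, we bound its MSE by that of the EB-based estimator, and of every hierarchical Bayes estimator, plus a remainder of the same kind. An admissible generalized Bayes estimator satisfies the same bounds.
3. We prove a lower bound for every regression matrix. It matches the oracle inequality up to a constant factor for kernels of comparable effective rank.

The construction builds on Stein's unbiased risk estimate [13] and on exponential weighting [9], [10]. Giving each candidate its own temperature is an idea from multi-scale online learning [14], and our recursion has the form of a nested logit model [15]. The new ingredients are a commutator correction and weights for which its error can be controlled across all scales.

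Section II states the problem. Section III gives the estimator and the main theorem. Section IV treats the comparison with EB and the Bayes estimator. Section V gives the lower bound, and Section VI concludes. Proofs are in Appendix A and the technical lemmas in Appendix B.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The trace, smallest eigenvalue and condition number are $\operatorname{Tr}$, $\lambda_{\min}$ and $\operatorname{cond}$, and $\preceq$ is the positive semidefinite order. The gradient $\nabla$ and divergence $\operatorname{div}$ are taken with respect to $z\in\mathbb R^n$.

## II. Preliminaries and Problem Statement

Consider the model
$$Y=\Phi\theta_0+E,\qquad E\sim\mathcal N(0,\sigma^2I_N),$$
where $\Phi\in\mathbb R^{N\times n}$ is deterministic with rank $n$, and $\sigma^2$ is known. An estimator is evaluated by $\operatorname{MSE}(\hat\theta)=\mathbb E\|\hat\theta-\theta_0\|^2$.

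### A. Maximum likelihood and regularized estimators

Let
$$V=\sigma^2(\Phi^\top\Phi)^{-1},\qquad z=\Phi^\top Y/\sigma^2 .$$
The ML estimator is $\hat\theta^{\rm ML}=Vz\sim\mathcal N(\theta_0,V)$. For a kernel matrix $P\succeq0$, the regularized estimator is the posterior mean under $\theta\sim\mathcal N(0,P)$:
$$\hat\theta^{\rm R}(P)=\hat\theta^{\rm ML}-Gz,\qquad G=V(P+V)^{-1}V. \tag{1}$$
We call $G$ the *gain matrix*. It satisfies $0\prec G\preceq V$, and under this prior $z\sim\mathcal N(0,G^{-1})$. Define
$$\lambda=\|G\|,\quad T=\operatorname{Tr}G,\quad r=T/\lambda,\quad q(z)=\|Gz\|^2-2T. \tag{2}$$
The number $r\in[1,n]$ is the *effective rank*. These symbols carry the same index or argument as their kernel.

For a measurable family $\{P(\eta):\eta\in\mathcal D\}$, the EB hyper-parameter estimator maximizes the marginal likelihood:
$$\hat\eta_{\rm EB}\in\arg\min_{\eta\in\mathcal D}F(z,\eta),\qquad F(z,\eta)=\tfrac12z^\top G(\eta)z-\tfrac12\log\det G(\eta). \tag{3}$$
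Whenever it appears, we assume only that a minimizer exists and is chosen as a measurable function of $z$. We write $\hat\theta^{\rm EB}=\hat\theta^{\rm R}(P(\hat\eta_{\rm EB}))$. If $\eta$ is instead given a probability distribution, the posterior mean of $\theta$ is the hierarchical Bayes estimator $\hat\theta^{\rm HB}$.

In the variable $z$, Stein's identity [13] does not involve $V$.

**Lemma 1.** *Let $g:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with $g$ and its Jacobian of polynomial growth. Then*
$$\operatorname{MSE}(\hat\theta^{\rm ML}-g(z))-\operatorname{MSE}(\hat\theta^{\rm ML})=\mathbb E[\mathcal Sg(z)],\qquad \mathcal Sg=\|g\|^2-2\operatorname{div}g. \tag{4}$$

For $g=Gz$ we get $\mathcal Sg=q$. Averaged over $\theta_0\sim\mathcal N(0,P)$, regularization thus reduces the MSE by exactly $T=r\lambda$.

### B. Problem statement

A negative XMSE does not make the EB-based estimator safe in finite samples.

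**Example 1.** Let $n=8$, $P(\eta)=\eta I_8$ with $\eta\ge0$, and $\Phi^\top\Phi/N=\Sigma=\operatorname{diag}(1,\dots,1,1/\epsilon)$ with $0<\epsilon\le1$. By the expressions in [2], for every $\theta_0\ne0$,
$$\operatorname{XMSE}(\hat\theta^{\rm EB})=\frac{n\sigma^4}{\|\theta_0\|^2}\Big[(n+4)\frac{\theta_0^\top\Sigma^{-2}\theta_0}{\|\theta_0\|^2}-2\operatorname{Tr}\Sigma^{-2}\Big]<0 .$$
Now fix $N$, choose units so that $\sigma^2/N=1$, and let $\theta_0=(\tau,0,\dots,0)^\top$ with $\tau>1$. The EB method minimizes
$$\sum_{i=1}^8\Big\{\frac{[\hat\theta^{\rm ML}]_i^2}{\eta+V_{ii}}+\log(\eta+V_{ii})\Big\}.$$
This cost is positive for $\eta\ge1$, while its value at $\eta=0$ tends to $-\infty$ in probability as $\epsilon\to0$. Hence $|[\hat\theta^{\rm EB}]_1|\le|[\hat\theta^{\rm ML}]_1|/2$ with probability tending to one, and
$$\liminf_{\epsilon\to0}\operatorname{MSE}(\hat\theta^{\rm EB})\ge(\tau-1)^2/4 .$$
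Since $\operatorname{MSE}(\hat\theta^{\rm ML})\le8$, the ratio of the two MSEs can be arbitrarily large.

We therefore ask for guarantees that hold for all $\Phi$, $N$ and $\theta_0$.

1. Is there a closed-form estimator that is never worse than $\hat\theta^{\rm ML}$ and nearly as good as the best regularized estimator, even at the scale $N^{-2}$?
2. Can such an estimator, or a generalized Bayes estimator, also be nearly as good as $\hat\theta^{\rm EB}$?

## III. A Biased Estimator That Is Never Worse than the ML Estimator

A *dictionary* consists of kernels $P_1,\dots,P_M\succeq0$ and weights $p_k>0$ with $\sum_kp_k\le1$. It may depend on $\Phi$ and $\sigma^2$, but not on $Y$. Let $\bar r=\max_kr_k$.

Only kernels with $r_k\ge25$ enter the estimator. Relabel the dictionary so that these are the first $m$, with $\lambda_1\le\dots\le\lambda_m$. Index $0$ represents the ML estimator, with $G_0=0$ and $q_0=0$. For $1\le k\le m$, set
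$$\beta_k=25\lambda_k,\qquad \nu_k=\frac{p_kr_k}{12\bar r},\qquad \delta_k=\frac{25p_k}{2\bar r},\qquad \delta=\sum_{k=1}^m\delta_k\le\frac12 .$$
Starting from $\Psi_0=0$, compute for $k=1,\dots,m$
$$t_k=\nu_k\exp\frac{\Psi_{k-1}-q_k(z)}{\beta_k},\qquad \Psi_k=\Psi_{k-1}-\beta_k\log(1+t_k),\qquad s_k=\frac1{\sqrt{1+t_k}}. \tag{5}$$
Let $R_k=s_{k+1}\cdots s_m$ for $0\le k<m$, with $R_m=1$ and $R_{-1}=0$. Define
$$\rho_k=R_k-R_{k-1}\quad(0\le k\le m),\qquad \kappa_{kl}=\Big(\frac1{R_{k-1}}-\frac1{R_k}\Big)(R_l^2-R_{l-1}^2)\quad(0\le l<k\le m),$$
and
$$v=\sum_{k=0}^m\rho_kG_kz,\qquad h=\sum_{l<k}\frac{\kappa_{kl}}{\lambda_k^2}(G_k-G_l)(G_kG_l-G_lG_k)z,\qquad g_k^{\rm JS}=\frac{T_k\,G_kz}{T_k+\|G_kz\|^2}.$$
The estimator is
$$\hat\theta^{\rm Biased}=\hat\theta^{\rm ML}-g(z),\qquad g=(1-\delta)(v-0.03\,h)+\sum_{k=1}^m\delta_kg_k^{\rm JS}, \tag{6}$$
with $g=0$ if $m=0$.

The three terms have separate roles. The term $v$ averages the regularized estimators, each at a temperature proportional to its own $\lambda_k$. The term $h$ compensates for the extra variance that the data-dependent weights cause when the gain matrices do not commute. The terms $g_k^{\rm JS}$ are of James–Stein type, cf. [7]. They cancel the remaining cost of weighting, which makes the comparison with ML exact.

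**Theorem 1.** *For every $\Phi$ of rank $n$ and every dictionary, let*
$$\Delta_k=25\,\lambda_k\log\frac{33\,\bar r}{p_kr_k},\qquad k=1,\dots,M .$$
*Then, for every $z\in\mathbb R^n$,*
$$\mathcal Sg(z)\le\min\Big\{0,\ \min_{1\le k\le M}[q_k(z)+\Delta_k]\Big\}. \tag{7}$$
*Consequently, for every $\theta_0\in\mathbb R^n$,*
$$\operatorname{MSE}(\hat\theta^{\rm Biased})\le\operatorname{MSE}(\hat\theta^{\rm ML}), \tag{8}$$
$$\operatorname{MSE}(\hat\theta^{\rm Biased})\le\min_{1\le k\le M}\big[\operatorname{MSE}(\hat\theta^{\rm R}(P_k))+\Delta_k\big]. \tag{9}$$
*Inequality (8) is strict if $\bar r\ge25$.*

Theorem 1 has the following implications.

- The remainder $\Delta_k$ does not depend on the scales $\lambda_l$ of the other kernels. They may span any range, and $\Phi$ may be arbitrarily ill-conditioned.
- We always have $\lambda_k\le\|V\|$, which is the scale of the remainders in [9]–[12]. If $\Phi^\top\Phi/N\to\Sigma\succ0$ and $P_k\succ0$, then $N^2\lambda_k\to\sigma^4\|\Sigma^{-1}P_k^{-1}\Sigma^{-1}\|$, so (9) improves that scale by a factor of order $N$.
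- If $\theta_0\sim\mathcal N(0,P_k)$ with $k$ unknown, the estimator achieves at least the fraction $1-25r_k^{-1}\log[33\bar r/(p_kr_k)]$ of the largest possible average improvement over ML. If all the kernels are wrong, (8) still holds.

**Remark 1.** The constants are not optimized, and (9) adds to (8) only when $r_k$ is large compared with the logarithmic factor. This is the case of high-order models. For example, if $V=(\sigma^2/N)I_n$ and half of the eigenvalues of $P_k$ are at most $\sigma^2/N$, then $r_k\ge n/4$.

**Remark 2.** The matrices $G_k$ do not depend on $Y$. Once they are formed, (6) takes $O(Mn^2)$ operations and no optimization. Indeed, $\kappa_{kl}$ factorizes, and each of the four matrix products in $h$ is linear in $G_k$ or in $G_l$, so running sums suffice.

## IV. Biased and Bayes Estimators Compared with the EB-based Regularized Estimator

Because (7) holds for every $z$, the index $k$ in it may depend on the data. To use this, we need to know that EB tuning always has a nonnegative cost. The XMSE version of this fact is in [4, Theorem 1]. The following version holds in finite samples and allows multiple minima, boundary solutions and jumps of $\hat\eta_{\rm EB}$.

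**Lemma 2.** *For every kernel family and every $\theta_0$,*
$$\operatorname{MSE}(\hat\theta^{\rm EB})-\operatorname{MSE}(\hat\theta^{\rm ML})\ge\mathbb E[q(z,\hat\eta_{\rm EB})],$$
$$\operatorname{MSE}(\hat\theta^{\rm HB})-\operatorname{MSE}(\hat\theta^{\rm ML})\ge\mathbb E\int q(z,\eta)\,\Pi(d\eta|z),$$
*where $\Pi(\cdot|z)$ is the posterior distribution of $\eta$.*

A dictionary *covers* a family if for each $\eta\in\mathcal D$ there is a $k$ with
$$\|G_kG(\eta)^{-1}-I_n\|\le1/n. \tag{10}$$
Let $k(\eta)$ be the first such index, and put
$$\Delta(\eta)=26\,\lambda(\eta)\log(2n/p_{k(\eta)}).$$
For uniform weights, $\Delta(\eta)=26\lambda(\eta)\log(2nM)$.

**Theorem 2.** *Suppose that a finite dictionary covers the family. Then, for every $\theta_0$, the estimator $\hat\theta=\hat\theta^{\rm Biased}$ satisfies*
$$\operatorname{MSE}(\hat\theta)\le\operatorname{MSE}(\hat\theta^{\rm ML}), \tag{11a}$$
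$$\operatorname{MSE}(\hat\theta)\le\inf_{\eta\in\mathcal D}\big[\operatorname{MSE}(\hat\theta^{\rm R}(P(\eta)))+\Delta(\eta)\big], \tag{11b}$$
$$\operatorname{MSE}(\hat\theta)\le\operatorname{MSE}(\hat\theta^{\rm EB})+\mathbb E[\Delta(\hat\eta_{\rm EB})], \tag{11c}$$
$$\operatorname{MSE}(\hat\theta)\le\operatorname{MSE}(\hat\theta^{\rm HB})+\mathbb E\int\Delta(\eta)\,\Pi(d\eta|z). \tag{11d}$$
*The last inequality holds simultaneously for all probability distributions of $\eta$.*

A regular grid covers any Lipschitz family on a box, such as the tuned/correlated or stable spline kernels with bounded scale.

**Lemma 3.** *Let $\mathcal D=[0,1]^d$. Suppose that $\|P(\eta)-P(\eta')\|\le L\max_i|\eta_i-\eta_i'|$ and $P(\eta)\succeq bI_n$, where $L>0$ and $b\ge0$. Then the family is covered by a grid of size*
$$M=\Big\lceil\frac{nL\operatorname{cond}(V)}{b+\lambda_{\min}(V)}\Big\rceil^d .$$

If $b>0$ and $\Phi^\top\Phi/N\to\Sigma\succ0$, then $M$ stays bounded and all the remainders in (11) are $O(N^{-2})$, uniformly in $\theta_0$.

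The guarantees can also be attained with one fixed weighting measure, and then $\mathcal D$ need not be bounded.

**Theorem 3.** *Suppose that a countable dictionary, with $\sum_kp_k\le1$, covers the family. Then there is a $\sigma$-finite measure $\pi$ on $\mathbb R^n$, independent of $Y$ and $\theta_0$, such that*
$$\hat\theta^{\rm Bayes}=\frac{\int\theta\,p(Y|\theta)\,\pi(d\theta)}{\int p(Y|\theta)\,\pi(d\theta)}$$
*is admissible and satisfies (11a)–(11d) for every $\theta_0$. Here $p(Y|\theta)$ is the likelihood.*

**Remark 3.** Every family has a countable covering dictionary, by separability. For the ridge family $\eta I_n$, $\eta>0$, of [3], one can take $P_k=(1+1/n)^kI_n$ and $p_k=1/[4(1+k^2)]$, $k\in\mathbb Z$, for every $\Phi$. Theorem 3 is an existence result and gives no formula for $\pi$.

## V. Optimality of the Remainder

A remainder of order $\lambda\log M$ in (9) is unavoidable for every regression matrix and for arbitrarily small $\lambda$, even if (8) is not required.

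**Theorem 4.** *Let $\Phi$ have rank $n$, let $0<\lambda\le\lambda_{\min}(V)$, and let $M=2^J$ for an integer $1\le J\le n$. There are kernels $P_1,\dots,P_M$ with $\frac\lambda4I_n\preceq G_k\preceq\lambda I_n$ such that every estimator $\hat\theta$ satisfies*
$$\sup_{\theta_0}\Big[\operatorname{MSE}(\hat\theta)-\min_k\operatorname{MSE}(\hat\theta^{\rm R}(P_k))\Big]\ge\frac3{32}\,\lambda\log_2M .$$

For these kernels $\bar r/r_k\le4$, so Theorem 1 with uniform weights gives the upper bound $25\lambda\log(132M)$. The two bounds agree up to an absolute constant. Hence, over dictionaries of comparable effective ranks, exact domination of ML does not change the order of the worst-case remainder. The term $\log(\bar r/r_k)$ is also absorbed by $\log M$ whenever $M\ge n$. We do not know whether it is necessary in the remaining cases.

## VI. Conclusion

For arbitrary kernels, inputs and sample sizes, hyper-parameter estimation can be replaced by a closed-form estimator that is never worse than ML. It stays within an explicit remainder of the oracle, EB-based and hierarchical Bayes estimators, and this remainder is at the scale of the XMSE. The constants are conservative for low-order models, where the estimator remains close or equal to ML. Smaller constants, an explicit weighting measure in Theorem 3, and unknown noise variance remain open.

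## Appendix A

This appendix proves the results of Sections II–V.

### A.1. Proof of Lemma 1

The density $\varphi$ of $z\sim\mathcal N(V^{-1}\theta_0,V^{-1})$ satisfies
$$\nabla\varphi=-(\hat\theta^{\rm ML}-\theta_0)\varphi. \tag{A.1}$$
Integration by parts gives $\mathbb E[(\hat\theta^{\rm ML}-\theta_0)^\top g]=\mathbb E[\operatorname{div}g]$. Expanding the squared error gives (4). ∎

### A.2. Proof of Theorem 1

Suppose first that $m\ge1$. For $1\le k\le m$, let $u_k=\|G_kz\|^2$. Since $z^\top G_k^3z\le\lambda_ku_k$,
$$\|g_k^{\rm JS}\|^2\le\frac{T_k^2}{T_k+u_k},\qquad \operatorname{div}g_k^{\rm JS}=\frac{T_k^2}{T_k+u_k}-\frac{2T_kz^\top G_k^3z}{(T_k+u_k)^2}\ge\frac{T_k^2-2\lambda_kT_k}{T_k+u_k}.$$
We have $T_k-4\lambda_k\ge0.84T_k$ and $\delta_k=6\beta_k\nu_k/T_k$. Therefore
$$\delta_k\,\mathcal Sg_k^{\rm JS}\le-5.04\,\frac{\beta_k\nu_kT_k}{T_k+u_k}.$$
Lemmas B.2 and B.3 give
$$\mathcal S(v-0.03h)\le\Psi_m+4.5\sum_{k=1}^m\frac{\beta_k\nu_kT_k}{T_k+u_k}.$$
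The map $g\mapsto\mathcal Sg(z)$ is convex, and the coefficients $1-\delta$ and $\delta_k$ in (6) are constants. Hence
$$\mathcal Sg<(1-\delta)\Psi_m .$$

By (5), $\Psi_k$ is decreasing in $k$, so $\Psi_m\le0$ and $\mathcal Sg<0$. Moreover, for $1\le k\le m$,
$$\Psi_m\le\Psi_k\le\Psi_{k-1}-\beta_k\log t_k=q_k+\beta_k\log(1/\nu_k).$$
Since $\nu_k<1$ and $-\delta q_k\le2\delta T_k\le25T_k/\bar r\le\beta_k$, we obtain
$$\mathcal Sg\le q_k+\beta_k\log(e/\nu_k)\le q_k+\Delta_k ,$$
where we used $12e<33$.

If $m=0$, then $\mathcal Sg=0$. In either case, for $k>m$ we have $r_k<25$, and so
$$\mathcal Sg\le0\le q_k+2r_k\lambda_k\le q_k+\Delta_k. \tag{A.2}$$
This proves (7).

The function $g$ is smooth and satisfies $\|g(z)\|\le2\|V\|\|z\|$ by (B.1). By (B.2) and (B.3), its Jacobian grows at most quadratically. Lemma 1 now gives (8), its strictness, and (9). ∎

### A.3. Proof of Lemma 2

Let $f(z)=\min_\eta F(z,\eta)$ and $\hat G=G(\hat\eta_{\rm EB})$. Since $0\prec G(\eta)\preceq V$, the function $f$ is bounded below and grows at most quadratically, and $f(z)-\frac12z^\top Vz$ is concave. Thus $f$ is locally Lipschitz.

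For each $z$, the quadratic $F(\cdot,\hat\eta_{\rm EB}(z))$ majorizes $f$ and equals it at $z$. Hence $\nabla f=\hat Gz$ almost everywhere, and for each coordinate vector $e_i$,
$$f(z+\epsilon e_i)+f(z-\epsilon e_i)-2f(z)\le\epsilon^2\hat G_{ii}.$$
Multiply by $\varphi(z)/\epsilon^2$, integrate, and transfer the second difference to $\varphi$. Letting $\epsilon\to0$ and summing over $i$ gives
$$\int f\,\operatorname{div}\nabla\varphi\,dz\le\mathbb E[\operatorname{Tr}\hat G].$$
By integration by parts and (A.1), the left side equals $\mathbb E[(\hat\theta^{\rm ML}-\theta_0)^\top\hat Gz]$. Expanding $\|\hat\theta^{\rm ML}-\hat Gz-\theta_0\|^2$ proves the first claim.

For the second, $\hat\theta^{\rm HB}=\hat\theta^{\rm ML}-g^{\rm HB}$ with $g^{\rm HB}=\int G(\eta)z\,\Pi(d\eta|z)$. The posterior has density proportional to $e^{-F(z,\eta)}$ with respect to the distribution of $\eta$. Differentiation under the integral is justified by $G(\eta)\preceq V$, and gives
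$$\mathcal Sg^{\rm HB}=\int\big[q(z,\eta)+\|G(\eta)z-g^{\rm HB}\|^2\big]\,\Pi(d\eta|z).$$
Lemma 1 completes the proof. ∎

### A.4. Proof of Theorem 2

Define
$$U(z)=\min\Big\{0,\ \inf_k\big[q_k(z)+25\lambda_k\log(1.32\,n/p_k)\big]\Big\}.$$
Then $\mathcal Sg\le U$. For indices with $r_k\ge25$, this follows from (7) and $\bar r\le n$. For the others, it follows from the first two inequalities in (A.2) and
$$2\min(n,25)\le25\log(1.32\,n). \tag{A.3}$$
By concavity and monotonicity of the logarithm, it suffices to check (A.3) at $n=1$ and $n=25$.

We claim that, for all $z$ and $\eta$,
$$U(z)\le q(z,\eta)+\Delta(\eta). \tag{A.4}$$
If $q(z,\eta)\ge0$, the right side is nonnegative. The same is true if $n<25$, by $q(z,\eta)\ge-2n\lambda(\eta)$ and (A.3).

Otherwise, let $k=k(\eta)$ and omit the argument $\eta$. Condition (10) gives
$$\|G_kz\|\le(1+1/n)\|Gz\|,\qquad \lambda_k\le(1+1/n)\lambda,\qquad T_k\ge(1-1/n)T .$$
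Since $\|Gz\|^2<2T\le2n\lambda$ and $n\ge25$, it follows that
$$q_k\le q+(6/n+2/n^2)T\le q+6.08\lambda,\qquad 25\lambda_k\le26\lambda .$$
Now (A.4) follows from $1.32\,e^{6.08/26}<2$.

By Lemma 1, $\hat\theta=\hat\theta^{\rm Biased}$ satisfies
$$\operatorname{MSE}(\hat\theta)\le\operatorname{MSE}(\hat\theta^{\rm ML})+\mathbb E[U(z)]. \tag{A.5}$$
This gives (11a). Applying (A.4) with fixed $\eta$ gives (11b). Applying it with $\eta=\hat\eta_{\rm EB}(z)$, or integrating it against $\Pi(d\eta|z)$, and then using Lemma 2, gives (11c) and (11d). ∎

### A.5. Proof of Lemma 3

By (1),
$$G_kG(\eta)^{-1}-I_n=V(P_k+V)^{-1}(P(\eta)-P_k)V^{-1}.$$
The norm of this matrix is at most $\operatorname{cond}(V)\|P(\eta)-P_k\|/(b+\lambda_{\min}(V))$. Divide $[0,1]^d$ into $M$ equal cubes and take the kernels at their centers. ∎

### A.6. Proof of Theorem 3

We use the following complete class theorem [16], [17], [18, Ch. 4 and its appendix]. For estimating an unrestricted Gaussian mean with known nonsingular covariance under squared error loss, every estimator with finite risk is weakly dominated by an admissible estimator. Every admissible estimator equals, almost everywhere, the generalized Bayes estimator of a $\sigma$-finite measure.

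Let $g_M$ and $U_M$ correspond to the first $M$ kernels, and let $U$ correspond to the whole dictionary. Then $U_M\downarrow U\ge-2\operatorname{Tr}V$, and $U$ satisfies (A.4).

The functions $g_M(z)/(1+\|z\|)$ are uniformly bounded. A subsequence therefore converges weak-* in $L^\infty$ to a function $g_\infty(z)/(1+\|z\|)$. Along this subsequence, $g_M\to g_\infty$ weakly in $L^2(\varphi)$ for every $\theta_0$. By weak lower semicontinuity of the norm and bounded convergence of $U_M$, the estimator $\hat\theta^{\rm ML}-g_\infty$ satisfies (A.5).

An admissible generalized Bayes estimator that weakly dominates it also satisfies (A.5). Then (11) follows as in A.4. ∎

### A.7. Proof of Theorem 4

Let the $G_k$ be the $2^J$ diagonal matrices whose first $J$ entries lie in $\{\lambda,\lambda/4\}$ and whose other entries equal $\lambda$. Since $G_k\preceq V$, the matrix $P_k=VG_k^{-1}V-V$ is positive semidefinite, and its gain matrix is $G_k$.

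Draw $K$ uniformly and then $\theta_0\sim\mathcal N(0,P_K)$. In this proof, expectations include these draws. The conditional mean of $\theta_0$ given $(Y,K)$ is $\hat\theta^{\rm R}(P_K)$. Hence the supremum in the theorem is at least
$$\mathbb E\|\hat\theta-\theta_0\|^2-\mathbb E\|\hat\theta^{\rm R}(P_K)-\theta_0\|^2=\mathbb E\|\hat\theta-\hat\theta^{\rm R}(P_K)\|^2\ge\sum_{i=1}^J\mathbb E\operatorname{Var}\big([G_K]_{ii}z_i\mid z\big),$$
where we used that $z$ is sufficient.

The pairs $([G_K]_{ii},z_i)$ are independent. For $i\le J$, the variable $\sqrt\lambda\,z_i$ has the $\mathcal N(0,1)$ density $f_1$ or the $\mathcal N(0,4)$ density $f_2$, each with probability $1/2$. As $f_1\le2f_2$, each summand equals
$$\frac{9\lambda}{16}\int x^2\frac{f_1f_2}{2(f_1+f_2)}\,dx\ge\frac{9\lambda}{16}\cdot\frac16=\frac{3\lambda}{32}.\qquad∎$$

## Appendix B

Throughout, $m\ge1$. For $0\le l\le k\le m$, define
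$$\mu_l^{(k)}=\frac{R_l^2-R_{l-1}^2}{R_k^2}.$$
Both $\rho$ and $\mu^{(k)}$ are probability vectors. For $k\ge1$, the vector $\mu^{(k)}$ puts mass $1-s_k^2$ on $k$ and equals $s_k^2\mu^{(k-1)}$ elsewhere. For $k\ge1$, also define
$$\omega_k=\rho_ks_k=R_ks_k(1-s_k),\qquad w_k=\omega_k\frac{1+s_k^2}2,\qquad x_k=\nabla\log t_k,$$
and let $X=(\sum_kw_k\|x_k\|^2)^{1/2}$.

Since $\omega_k/R_{k-1}^2=1/R_{k-1}-1/R_k$, we have $\kappa_{kl}=\omega_k\mu_l^{(k-1)}$ and
$$\sum_{l:\,l<k}\kappa_{kl}=\omega_k\le\rho_k,\qquad \sum_{k:\,k>l}\kappa_{kl}\le\frac{R_l^2-R_{l-1}^2}{R_l}\le2\rho_l. \tag{B.1}$$
Differentiating (5) gives $\nabla\Psi_k=s_k^2\nabla\Psi_{k-1}+(1-s_k^2)\nabla q_k$. By induction, $\nabla\Psi_k=2\sum_l\mu_l^{(k)}G_l^2z$, and therefore
$$x_k=-\frac2{25\lambda_k}\sum_{l<k}\mu_l^{(k-1)}(G_k^2-G_l^2)z. \tag{B.2}$$
For a finite family $f=(f_i)$ of positive functions, let $\mathcal I(f)=\sum_i\|\nabla f_i\|^2/f_i$.

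**Lemma B.1.** *The weights satisfy*
$$\mathcal I(\rho)\le X^2,\qquad \mathcal I(\kappa)\le3X^2. \tag{B.3}$$
*Moreover, for any vectors $a_0,\dots,a_m$ and $\bar a_k=\sum_l\mu_l^{(k)}a_l$,*
$$\sum_{k=1}^mw_k\|a_k-\bar a_{k-1}\|^2\le\sum_{k=0}^m\rho_k\|a_k\|^2. \tag{B.4}$$

*Proof.* For probability vectors, $\mathcal I$ is the trace of the Fisher information. It obeys the chain rule: the information of a sequential experiment is the sum of the informations of its steps, each multiplied by the probability that the step is performed.

We have $\nabla s_k=-\frac12s_k(1-s_k^2)x_k$. Thus coins with success probabilities $s_k$ and $s_k^2$ have informations
$$\tfrac14s_k(1-s_k)(1+s_k)^2\|x_k\|^2\qquad\text{and}\qquad s_k^2(1-s_k^2)\|x_k\|^2,$$
respectively.

To sample from $\rho$, scan $k=m,m-1,\dots,1$, pass index $k$ with probability $s_k$, and stop there otherwise. Return $0$ if all indices are passed. To sample from $\mu^{(k)}$, start at $k$ and use the passing probabilities $s_j^2$. The chain rule gives
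$$\mathcal I(\rho)=\sum_{k=1}^m\omega_k\frac{(1+s_k)^2}4\|x_k\|^2\le X^2,\qquad \mathcal I(\mu^{(k)})=\sum_{j=1}^k\frac{R_j^2}{R_k^2}s_j^2(1-s_j^2)\|x_j\|^2 .$$
Since $\sum_{k>j}\omega_k/R_{k-1}^2\le1/R_j$,
$$\sum_{k=1}^m\omega_k\,\mathcal I(\mu^{(k-1)})\le\sum_{j=1}^m\omega_js_j(1+s_j)\|x_j\|^2 .$$

Now draw $k$ from $\rho$. If $k\ge1$, toss a coin with success probability $s_k$, and on success draw $l$ from $\mu^{(k-1)}$. The $\kappa_{kl}$ are the probabilities of some of the outcomes of this experiment. Hence
$$\mathcal I(\kappa)\le\sum_{k=1}^m\omega_k\Big[\frac{(2-s_k)(1+s_k)^2}4+s_k(1+s_k)\Big]\|x_k\|^2 .$$
The bracket is at most $1+s_k+s_k^2\le\frac32(1+s_k^2)$, which proves (B.3).

For (B.4), insert $\bar a_k=s_k^2\bar a_{k-1}+(1-s_k^2)a_k$ and expand to get
$$\rho_k\|a_k\|^2+\tfrac12R_{k-1}\|\bar a_{k-1}\|^2-\tfrac12R_k\|\bar a_k\|^2=w_k\|a_k-\bar a_{k-1}\|^2+\tfrac12\rho_k\|(1-s_k)a_k+s_k\bar a_{k-1}\|^2 .$$
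Sum over $k\ge1$, and use $R_0=\rho_0$ and $\bar a_0=a_0$. ∎

**Lemma B.2.** *For every $z$,*
$$\mathcal S(v-0.03h)\le\sum_{k=0}^m\rho_kq_k .$$

*Proof.* Put $\gamma=0.03$ and
$$a_k=G_kz-v,\qquad D_{kl}=\frac{G_k-G_l}{\lambda_k},\qquad c_{kl}=\frac{(G_kG_l-G_lG_k)z}{\lambda_k}.$$
Define $A,Z\ge0$ by
$$A^2=\sum_{k=0}^m\rho_k\|a_k\|^2,\qquad Z^2=\sum_{l<k}\kappa_{kl}\|c_{kl}\|^2 .$$
Then $h=\sum_{l<k}\kappa_{kl}D_{kl}c_{kl}$. For $l<k$, both $G_k$ and $G_l$ lie between $0$ and $\lambda_kI_n$, so $\|D_{kl}\|\le1$. By (B.1) and the Minkowski inequality,
$$\Big(\sum_{l<k}\kappa_{kl}(\|a_k\|+\|a_l\|)^2\Big)^{1/2}\le(1+\sqrt2)A. \tag{B.5}$$

*Step 1: the average.* We have $\|v\|^2=\sum_k\rho_k\|G_kz\|^2-A^2$ and $\sum_k\nabla\rho_k=0$. The Cauchy–Schwarz inequality and (B.3) give
$$\mathcal Sv=\sum_k\rho_kq_k-A^2-2\sum_k(\nabla\rho_k)^\top a_k\le\sum_k\rho_kq_k-A^2+2XA. \tag{B.6}$$

*Step 2: the sensitivity of the weights.* Since $a_k-a_l=(G_k-G_l)z$,
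$$\frac{(G_k^2-G_l^2)z}{\lambda_k}=c_{kl}+\Big(\frac{G_k}{\lambda_k}+\frac{I_n}2\Big)(a_k-a_l)+\Big(\frac{G_l}{\lambda_k}-\frac{I_n}2\Big)(a_k-a_l).$$
Average over $l$ with weights $\mu_l^{(k-1)}$, and take the $\ell^2$ norm over $k$ with weights $w_k\le\omega_k$. The three terms are bounded as follows.

- The first contributes at most $Z$, by Jensen's inequality.
- The matrix in the second does not depend on $l$ and has norm at most $3/2$. By (B.4), this term contributes at most $3A/2$.
- The matrix in the third has norm at most $1/2$. By Jensen's inequality and (B.5), this term contributes at most $(1+\sqrt2)A/2$.

Thus (B.2) gives
$$2X\le\frac4{25}\Big[Z+\Big(2+\frac1{\sqrt2}\Big)A\Big]\le0.16Z+0.434A. \tag{B.7}$$

*Step 3: the correction.* Substituting $v=G_lz-a_l$ in $G_kv$ and $v=G_kz-a_k$ in $G_lv$ gives
$$D_{kl}v=c_{kl}+(G_la_k-G_ka_l)/\lambda_k .$$
Since $D_{kl}$ is symmetric, (B.5) yields
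$$v^\top h\ge Z^2-(1+\sqrt2)AZ. \tag{B.8}$$
Also $\|h\|\le Z$, because $\sum_{l<k}\kappa_{kl}\le1$.

By cyclicity of the trace, $\operatorname{Tr}[(G_k-G_l)(G_kG_l-G_lG_k)]=0$. Hence each linear map $z\mapsto D_{kl}c_{kl}$ has zero divergence, and by (B.3),
$$\operatorname{div}h=\sum_{l<k}(\nabla\kappa_{kl})^\top D_{kl}c_{kl}\le\sqrt3\,XZ. \tag{B.9}$$

*Step 4: combination.* We have
$$\mathcal S(v-\gamma h)=\mathcal Sv-2\gamma v^\top h+\gamma^2\|h\|^2+2\gamma\operatorname{div}h .$$
By (B.6), (B.8) and (B.9), and then (B.7),
$$\begin{aligned}\mathcal S(v-\gamma h)-\sum_k\rho_kq_k&\le-A^2+2X(A+\sqrt3\gamma Z)+2\gamma(1+\sqrt2)AZ-(2\gamma-\gamma^2)Z^2\\&\le-0.56A^2+0.33AZ-0.05Z^2 .\end{aligned}$$
This is nonpositive, since $0.33^2<4\cdot0.56\cdot0.05$. ∎

**Lemma B.3.** *For every $z$,*
$$\sum_{k=0}^m\rho_kq_k\le\Psi_m+4.5\sum_{k=1}^m\frac{\beta_k\nu_kT_k}{T_k+\|G_kz\|^2}.$$

*Proof.* Since $R_ks_k=R_{k-1}$, telescoping gives
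$$\sum_{k=0}^m\rho_kq_k-\Psi_m=\sum_{k=1}^mR_k\big[s_k\Psi_{k-1}+(1-s_k)q_k-\Psi_k\big].$$
Fix $k$ and omit it from the notation. By (5) and $t=(1-s^2)/s^2$, the bracket equals $\beta\xi$, where
$$\xi=-2s\log s+(1-s)\log\frac\nu{1-s^2}.$$

On $(0,1]$ we have $-\log s\le(1-s)/\sqrt s$, and the increasing function $2\sqrt s-\log(1+s)$ is at most $2-\log2$. With $y=\nu/[2(1-s)]$, it follows that
$$\xi\le(1-s)(2+\log y).$$
Next, $2+\log y\le\min\{ey,2\sqrt y\}$. Since $\Psi_{k-1}\le0$, we also have $2(1-s)\le t\le\nu e^{-q/\beta}$. Therefore
$$\xi\le\nu\min\{3/2,\ e^{-q/(2\beta)}\}.$$

Finally, $T+\|Gz\|^2=3T+q$. If $q\le0$, then $3/2\le4.5T/(3T+q)$. If $q>0$, then $\beta\le T$ gives
$$e^{-q/(2\beta)}\le\frac{2T}{2T+q}\le\frac{3T}{3T+q}.$$
In both cases $\xi\le4.5\nu T/(T+\|Gz\|^2)$. Since $0<R_k\le1$, the claim follows. ∎
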